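# The Minimax Tracking Error of Jointly Semiconvex Non-differentiable Time-varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately the minimizer of a non-differentiable time-varying cost can be tracked from subgradients alone. The cost is bounded on a compact convex domain, strongly convex in the decision, and jointly semiconvex in the decision and time. This covers strongly convex $\ell_1$-regularized, composite and exactly penalized problems with smooth data. We give a deterministic cutting-plane method that uses one subgradient per sample and has time-averaged error $O(nh)$, where $n$ is the dimension and $h$ the sampling period. The bound does not involve the size of the subgradients, and no speed limit on the optimizer is assumed. The running subgradient method is only guaranteed an error of order $h^{1/3}$. For bounded subgradients on a ball we also prove a matching lower bound. This determines the minimax time-averaged error up to an absolute constant, for every dimension and every number of oracle calls per sample.

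## I. INTRODUCTION

Consider the problem

$$\min_{x\in X} f(x;t),\tag{1}$$

where $X\subset\mathbb R^n$ is convex and $f(\cdot;t)$ is strongly convex but not differentiable. A running algorithm samples (1) at the times $t_k=kh$, does a fixed amount of work on each sample, and tries to stay near the solution $x^*(t_k)$.

If $f$ is smooth and $x^*$ has bounded speed, one gradient step per sample gives an error $O(h)$ [2], [3]. Simonetto and Leus [1] took up the non-differentiable case and proposed two methods. The first is a running subgradient method, whose bound is of order $h^{1/3}$ after tuning the stepsize. The second is a running ADMM, which recovers $O(h)$. It needs a splitting with a smooth strongly convex term, a matrix of full row rank, solvable subproblems, and slowly moving primal and dual solutions. This leaves a basic question: can a non-differentiable problem be tracked with error $O(h)$ when only subgradients are available?

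We show that it can, in the time-averaged sense, whenever the cost is jointly semiconvex in $(x,t)$. We also find the exact price of non-differentiability in this class. Let $m$ be the modulus of strong convexity, $\rho$ the modulus of semiconvexity in time, and $C$ a bound on the subgradients. Put

$$\sigma=h\sqrt{\rho/m},\qquad R=C/m .$$

Suppose that $\sigma\le R$, that $X$ is a ball of radius $R/2$, and that $Q$ oracle calls are allowed per sample. Then the minimax time-averaged error is of order

$$\sigma+\min\Big\{\frac{n\sigma}{Q},\ \Big(\frac{\sigma R^2}{Q}\Big)^{1/3}\Big\}.\tag{2}$$

Thus the cube-root law is optimal in high dimension. In any fixed dimension it gives way to a linear law as $h\to0$, even for $Q=1$. There is no logarithm in (2), although cutting-plane methods pay one when they solve a problem from scratch.

The order (2) holds for the $p$-th power mean of the error for every $1\le p<2$. For $p=2$ our bounds match up to a logarithm, and for $p>2$ we show that an $O(\sigma)$ bound is impossible. We count oracle calls and not arithmetic, and our constants are large.

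Most later work on non-differentiable tracking assumes a smooth term plus a term with a computable proximal map [2], [4]. Bounds on the speed of $x^*$ have been derived under linear independence of the active constraints [5]. In online learning, dynamic regret linear in the path length is known for smooth losses or with full information [6]. For non-differentiable strongly convex losses, the regret bound of [7] corresponds to a root-mean-square error $h^{1/3}$ up to logarithms. Horizon-independent regret for cutting-plane methods has been obtained for a target that does not move [12].

Several of our ingredients come from earlier work. Affine functions of time are used as comparators, for smooth losses, in [8]. Our joint convexity hypothesis is the one under which Ross and Witt Nyström [9] proved that the minimizer is differentiable almost everywhere. We use the center-of-gravity method [10] and accuracy certificates [11], and inflating a localization set over time is classical in set-membership estimation [13]. The new elements are a persistence property of nearly optimal trajectories (Lemma 2) and a warm start built on it.

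**Notation.** The norm $\|\cdot\|$ is Euclidean. For a symmetric convex body $B$, $\|\cdot\|_B$ is the norm with unit ball $B$. For a nonnegative sequence we write $\langle c_k\rangle=\limsup_{K}K^{-1}\sum_{k\le K}c_k$, omitting finitely many undefined terms. The density of a set of indices is $\langle\cdot\rangle$ of its indicator. We use two facts about a convex body $U\subset\mathbb R^d$. A halfspace whose boundary passes through the centroid of $U$ contains at most a fraction $1-1/e$ of its volume [14]. Also, $\operatorname{vol}(U-U)\le4^d\operatorname{vol}U$ [15].

## II. PROBLEM FORMULATION AND CORE IDEAS

The set $X$ is known, compact and convex, with nonempty interior. The following is our standing assumption.

**Assumption 1:** The function $f:X\times\mathbb R\to\mathbb R$ is continuous and bounded. There are known constants $m,\rho>0$ such that

$$f(x;t)-\frac m2\|x\|^2+\frac\rho2t^2$$

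is jointly convex in $(x,t)$.

This condition is preserved by pointwise suprema, which is why it holds for the problems of Section VI. It is a condition on the cost, and it replaces the hypothesis in [1] that the optimizer moves slowly. Neither condition implies the other.

At time $t_k$, $k\ge0$, an algorithm first announces $x_k\in X$. It then queries up to $Q\ge1$ adaptively chosen points of $X$, and receives a subgradient of $f(\cdot;t_k)$ at each. Its error is

$$E_p=\big\langle\|x_k-x^*(t_k)\|^p\big\rangle^{1/p}.$$

Let $f^*(t)$ be the optimal value. Define

$$\gamma(x,t)=f(x;t)-f^*(t),\qquad u(t)=f^*(t)+\rho t^2/2 .$$

Strong convexity gives $\gamma(x,t)\ge\frac m2\|x-x^*(t)\|^2$. The function $u$ is a partial minimum of a convex function, so it is convex. Let $u'$ be its right derivative. Since $u(t)-u(t-1)\le u'(t)\le u(t+1)-u(t)$ and $f^*$ is bounded,

$$u'(t)=\rho t+O(1).\tag{3}$$

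Set $J[a,b]=(b-a)(u'(b)-u'(a))/4$.

**Lemma 1:** Let $(y_r,s_r)\in X\times[a,b]$ be finitely many points, and let $(\bar y,\bar s)$ be their mean under convex weights $\xi_r$. Then

$$\gamma(\bar y,\bar s)+\frac m2\sum_r\xi_r\|y_r-\bar y\|^2\le\sum_r\xi_r\gamma(y_r,s_r)+J[a,b].\tag{4}$$

In particular,

$$m\|x^*(s)-x^*(t)\|^2\le8J[a,b]\qquad\text{for } s,t\in[a,b].\tag{5}$$

*Proof:* Jensen's inequality for the function in Assumption 1 gives (4) with $\sum_r\xi_ru(s_r)-u(\bar s)$ in place of $J[a,b]$. This quantity is at most the height of the chord of $u$ over $[a,b]$ above $u(\bar s)$. That height is at most

$$\frac{(\bar s-a)(b-\bar s)}{b-a}\,(u'(b)-u'(a))\le J[a,b].$$

For (5), use the two minimizers with equal weights. ∎

Our method rests on two ideas. The first is to search for a line in space-time instead of a point. On an interval of length $\tau$, a constant decision may have gap of order $\tau$, because the kinks of $f$ move. By (3) and (4), the chord of $x^*$ has gap $O(\rho\tau^2)$ on average. Finding an equally good line locates $x^*$ to within $O(\tau)$.

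The second idea is that the set of good lines changes slowly relative to its own shape, however thin that shape is. Each search can therefore start from an earlier one.

## III. BOUNDED SUBGRADIENTS

This section gives two simple upper bounds under an additional assumption.

**Assumption 2:** Every subgradient returned by the oracle has norm at most $C$.

For such a subgradient $g$ at $x$, strong convexity gives $g^T(x-x^*)\ge m\|x-x^*\|^2$. Hence $\|x-x^*\|\le R$ and $\gamma\le mR^2$.

The first bound is the argument of [1, Theorem 1], adapted to a drift that is controlled only in mean square.

**Proposition 1:** Let Assumptions 1 and 2 hold with $\sigma\le R$, and put $\eta=(\sigma/(QR))^{2/3}$. Taking $Q$ projected subgradient steps of size $\eta/(2m)$ per sample gives

$$E_2\le4\sigma+4(\sigma R^2/Q)^{1/3}.$$

*Proof:* One step changes the squared distance $D$ to $x^*(t_k)$ into at most $(1-\eta)D+\eta^2R^2/4$. By (3) and (5), $\langle\|x^*(t_{k+1})-x^*(t_k)\|^2\rangle\le2\sigma^2$. With $\nu=(1-\eta)^Q\le1/(1+\eta Q)$, Minkowski's inequality yields

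$$E_2\le\big(\nu E_2^2+(1-\nu)\eta R^2/4\big)^{1/2}+\sqrt2\,\sigma .$$

If $E_2\ge\sqrt\eta R$, the first term is at most $(1-3(1-\nu)/8)E_2$, so $E_2\le4\sigma(1+1/(\eta Q))$. Both $\sqrt\eta R$ and $\sigma/(\eta Q)$ equal $(\sigma R^2/Q)^{1/3}$. ∎

We now introduce the search over lines. Group the samples into epochs of $H$ consecutive samples, so that an epoch has $N=QH$ oracle calls. In the algorithms and proofs of Sections III and IV we measure time in units of $Hh$, distance in units of $H\sigma$, and cost in units of $\rho(Hh)^2$. Then $m=\rho=1$, and epoch $j$ lies in $I_j=[j,j+1]$. Put $a_j=u'(j+1)-u'(j)$. We have $J[j,j+1]=a_j/4$, and (3) gives $\sum_{j=1}^Ka_j=K+O(1)$.

A *line* is an affine map $\ell:\mathbb R\to\mathbb R^n$. We identify it with $(\ell(0),\ell(1))\in\mathbb R^d$, where $d=2n$. Let

$$X_j=\{\ell:\ell(j),\ell(j+1)\in X\},\qquad \Gamma_j(\ell)=\max_{t\in I_j}\gamma(\ell(t),t)\quad(\ell\in X_j).$$

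The set $X_j$ is a convex body of volume $(\operatorname{vol}X)^2$. The chord $\ell_j^*$ through $x^*(j)$ and $x^*(j+1)$ satisfies $\Gamma_j(\ell_j^*)\le a_j/4$ by (4).

A *sweep* of a convex body $U_0\subset X_j$ uses the $N$ calls of epoch $j$ as follows. For $r=1,\dots,N$, let $s_r$ be the sampling time of the $r$-th call. Evaluate the centroid of $U_{r-1}$ at $s_r$ to get a point $y_r$. Query $y_r$, receive $g_r$, and set

$$\Lambda_r(\ell)=g_r^T(\ell(s_r)-y_r),\qquad U_r=U_{r-1}\cap\{\Lambda_r\le0\}.$$

Write $G=\max_r\Lambda_r$. A sweep has three properties.

- **(S1)** $G\le\Gamma_j$ on $X_j$. Indeed, the subgradient inequality gives $\Lambda_r(\ell)\le\gamma(\ell(s_r),s_r)-\gamma(y_r,s_r)$.
- **(S2)** $U_N=U_0\cap\{G\le0\}$. If $G$ takes a negative value, then no $g_r$ vanishes, so $\operatorname{vol}U_N\le(1-1/e)^N\operatorname{vol}U_0$.
- **(S3)** For convex weights $\xi_r$, put $\Lambda=\sum\xi_r\Lambda_r$, $z=\sum\xi_ry_r$ and $\bar s=\sum\xi_rs_r$. Then $\gamma(z,\bar s)\le-\Lambda(\ell_j^*)+a_j/2$. This follows from the inequality in (S1) at $\ell_j^*$, together with (4).

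By the minimax theorem, for any nonempty compact convex set of lines there are weights for which $\Lambda$ and $G$ have the same minimum over that set.

**Algorithm 1 (restarted sweeps).** In epoch $j$, sweep $X_j$. Choose weights with $\min_{X_j}\Lambda=\min_{X_j}G$, and announce the resulting point $z$ throughout epoch $j+1$.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $H=\lceil5n\ln(2+R^2/\sigma^2)/Q\rceil$. Then Algorithm 1 has $E_2\le5H\sigma$. If in addition $f^*(t)-\rho t^2/2$ is concave, then $\|x_k-x^*(t_k)\|\le7H\sigma$ for every $k\ge H$.

*Proof:* In normalized units, $\gamma\le B:=R^2/\sigma^2$. Suppose that $G(\ell^\circ)<-1$ for some $\ell^\circ\in X_j$. By (S1) and convexity, $U_N$ contains the copy of $X_j$ shrunk toward $\ell^\circ$ by the factor $1/(1+B)$. Then (S2) gives $(1+B)^{-2n}\le(1-1/e)^N$, which is false for our $N$.

Hence $\Lambda\ge-1$ on $X_j$, and (S3) gives $\gamma(z,\bar s)\le1+a_j/2$. By (5), for $t\in I_{j+1}$,

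$$\|z-x^*(t)\|^2\le4\gamma(z,\bar s)+16J[j,j+2]\le4+10(a_j+a_{j+1}).$$

The mean of the right side is $24$. Under the additional hypothesis $a_j\le2$, so the right side is at most $44$. ∎

Theorem 1 already replaces $h^{1/3}$ by $h\log(1/h)$. The logarithm and the dependence on $C$ both come from restarting, and the next section removes them.

## IV. WARM STARTS WITHOUT A SUBGRADIENT BOUND

We drop Assumption 2. For $i<j$, write

$$J_{ij}=J[i-1,j+1]=\frac{j-i+2}{4}\sum_{l=i-1}^{j}a_l .$$

The next lemma expresses each good line of the present through two good lines of the past.

**Lemma 2 (persistence):** Let $T=j-i\ge1$ and $\kappa=T(T+2)$. Every $\ell\in X_j$ can be written as $\ell=(1+\kappa)\ell'-\kappa\ell''$, where $\ell',\ell''\in X_i$ and

$$\max\{\Gamma_i(\ell'),\Gamma_i(\ell'')\}\le\Gamma_j(\ell)+2J_{ij}.$$

*Proof:* Let $o=x^*(i-1)$. For $r\in\{i,i+1\}$, put $s=r-i+1\in\{1,2\}$ and

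$$\omega_r=o+\frac{s}{T+1}(\ell(j)-o),\qquad \tilde\omega_r=o+\frac{s}{T+2}(\ell(j+1)-o).$$

These are the positions at time $r$ of the segments from $(o,i-1)$ to $(\ell(j),j)$ and to $(\ell(j+1),j+1)$. By (4), both have gap at most $\Gamma_j(\ell)+J_{ij}$ at time $r$.

Substituting into $\ell(r)=\ell(j)+(T+1-s)(\ell(j)-\ell(j+1))$ gives

$$\ell(r)=\omega_r+\kappa_r(\omega_r-\tilde\omega_r),\qquad\kappa_r=\frac{(T+1-s)(T+2)}{s}\in[0,\kappa].$$

Define $\ell'(r)=\omega_r$ and $\ell''(r)=\omega_r+(\kappa_r/\kappa)(\tilde\omega_r-\omega_r)$. The required identity holds at $r=i$ and $r=i+1$, hence at all times. By convexity of $\gamma(\cdot,r)$, the same gap bound holds for $\ell''(r)$. Applying (4) on $I_i$ adds at most $a_i/4\le J_{ij}$. ∎

The algorithm stores three kinds of information:

- a list of *records* $\Psi_i$, each a norm of $\ell-c_i$ for some center $c_i$, describing where the good lines were in epoch $i$;
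- an *anchor*, which is its latest estimate of the optimizer;
- a *level* $\lambda_j\ge1$, which is the gap it currently tries to certify.

Records are relaxed polynomially with their age. This is fast enough to keep up with Lemma 2. It is also slow enough that undoing a large reduction of volume takes exponentially long.

**Algorithm 2 (warm-started sweeps).** Let $H=\lceil100n/Q\rceil$. In epoch $0$, pick and announce any anchor $z_0\in X$, store any record with $\Psi_0\le1$ on $X_0$, and set $\lambda_1=1$. In epoch $j\ge1$, write $\lambda=\lambda_j$ and proceed as follows.

1. Among the functions $\Psi_i/(j-i+1)^8$ given by the stored records, let $\hat\Psi_j$ be one whose sublevel set $\{\hat\Psi_j\le1\}$ has least volume. Let $z_{j-L_j}$ be the latest anchor, so that $L_j\ge1$ is its age. Define
$$P_j(\ell)=\max\Big\{\hat\Psi_j(\ell),\ \max_{t\in I_j}\frac{\|\ell(t)-z_{j-L_j}\|^2}{(L_j+1)^8}\Big\},\qquad S_c=\{\ell\in X_j:P_j(\ell)\le c\lambda\}.$$
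2. If $S_1$ is empty, announce the anchor throughout the epoch and take the action *Widen* below. Otherwise $S_3$ is a convex body. Sweep it, announcing the first query point of each sample.
3. After a sweep, take the first action that applies.
   - *Record.* If $G(\ell^\circ)<-\lambda$ for some $\ell^\circ\in S_2$, store $\Psi_j(\ell)=\lambda\|\ell-\ell^\circ\|_{U_N-U_N}$.
   - *Accept.* If $\min_{S_1}G\le\lambda$, choose weights with $\Lambda\ge-\lambda$ on $S_2$. Make $z_j=\sum\xi_ry_r$ the new anchor.
   - *Widen.* Keep the records and the anchor unchanged.
4. Set $\lambda_{j+1}=2\lambda$ after *Widen*, and $\lambda_{j+1}=\max\{1,\lambda/2\}$ otherwise.

For $Q=1$ the algorithm receives one subgradient at each announced point, exactly as the running subgradient method does.

**Theorem 2:** Let Assumption 1 hold. For every $1\le p<2$, Algorithm 2 satisfies

$$E_p\le c_p\,\sigma\,\lceil100n/Q\rceil,$$

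where $c_p$ depends only on $p$.

The proof takes three lemmas. In them, $O(\cdot)$ may depend on the instance but not on the epoch or the horizon. Put $Y_0=1+\sup\gamma$, and for $j\ge1$ define

$$M_j=\sum_{i=0}^{j-1}\frac{2Y_i+8J_{ij}}{(j-i+1)^6},\qquad Y_j=\lambda_j+2M_j+a_j .\tag{6}$$

These quantities are used only in the analysis.

**Lemma 3:** The following hold for every $j\ge1$.

(i) $P_j\le\Gamma_j+M_j$ on $X_j$.

(ii) If epoch $j$ records, then $\Psi_j\le\Gamma_j+Y_j$ on $X_j$.

(iii) If epoch $j$ accepts, then $\gamma(z_j,\bar s)\le Y_j$ for some $\bar s\in I_j$.

(iv) If epoch $j$ widens, then $\lambda_j\le M_j+a_j/4$.

*Proof:* We use induction. The conclusions of (ii) and (iii) hold for $\Psi_0$ and $z_0$.

(i) Let $\hat\Psi_j$ come from the record of epoch $i=j-T$, and let $\ell\in X_j$. Lemma 2, the triangle inequality and (ii) give

$$\Psi_i(\ell)\le(1+\kappa)\Psi_i(\ell')+\kappa\Psi_i(\ell'')\le2(T+1)^2\big(\Gamma_j(\ell)+2J_{ij}+Y_i\big).$$

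Dividing by $(T+1)^8$ shows that $\hat\Psi_j(\ell)\le\Gamma_j(\ell)+M_j$.

Now write $L=L_j$. By (iii) and (5),

$$\|z_{j-L}-x^*(t)\|^2\le4Y_{j-L}+16J_{j-L,j}\qquad(t\in I_j).\tag{7}$$

Therefore $\|\ell(t)-z_{j-L}\|^2\le4\Gamma_j(\ell)+8Y_{j-L}+32J_{j-L,j}$. Since $(L+1)^8\ge4(L+1)^6$, the second term of $P_j$ obeys the same bound as the first.

(ii) Given $\ell\in X_j$, set $\mu=\max\{P_j(\ell),\Gamma_j(\ell)\}$, $s=\lambda/(\lambda+\mu)$ and $\ell_s=\ell^\circ+s(\ell-\ell^\circ)$. Convexity and (S1) give

$$P_j(\ell_s)\le2\lambda+s\mu\le3\lambda,\qquad G(\ell_s)\le-(1-s)\lambda+s\mu=0 .$$

So $\ell_s$ and $\ell^\circ$ both lie in $U_N$. Hence $\Psi_j(\ell)\le\lambda/s=\lambda+\mu$, and (i) finishes the claim.

(iii) Take $\ell^\circ\in S_1$ with $G(\ell^\circ)\le\lambda$, and let $s=\lambda/(\lambda+P_j(\ell_j^*))$. Then $\ell^\circ+s(\ell_j^*-\ell^\circ)\in S_2$, so

$$-\lambda\le(1-s)\lambda+s\Lambda(\ell_j^*).$$

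This says that $-\Lambda(\ell_j^*)\le\lambda+2P_j(\ell_j^*)$. By (i), the right side is at most $\lambda+2M_j+a_j/2$. Now apply (S3).

(iv) Either $\ell_j^*\notin S_1$, or a sweep took place and $G(\ell_j^*)>\lambda$. In both cases, (i) and (S1) give $\lambda\le M_j+a_j/4$. ∎

**Lemma 4:** $\sum_{j=1}^KY_j\le8K+O(1)$.

*Proof:* All sums without limits run over $1\le j\le K$. By Lemma 3(iv), $\lambda_{j+1}\le1+\lambda_j/2+2M_j+a_j/2$. Hence

$$\sum\lambda_j\le3K+4\sum M_j+O(1).$$

For fixed $T$, the sum of $8J_{j-T,j}$ over $T\le j\le K$ is at most $2(T+2)^2\sum_{l=-1}^Ka_l$. We also have

$$\sum_{T\ge1}\frac{2}{(T+1)^6}<0.035,\qquad\sum_{T\ge1}\frac{2(T+2)^2}{(T+1)^6}<0.35 .$$

Thus (6) gives $\sum M_j\le0.035\sum Y_j+0.35K+O(1)$. Combining the two estimates,

$$\sum Y_j\le4K+6\sum M_j+O(1)\le6.1K+0.21\sum Y_j+O(1),$$

and the claim follows. ∎

**Lemma 5:** For $L\ge1$, the epochs $j$ with $L_j>L$ have density at most

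$$\pi_L:=8\cdot2^{-L/3}+\frac{L}{2^{L/8}-1}.$$

*Proof:* Let $v_j=d^{-1}\log_2\operatorname{vol}\{\hat\Psi_j\le1\}$. We first establish three facts about this sequence.

First, the record used in epoch $i$ remains available later, and its age plus one grows by a factor of at most $j-i+1$. Therefore

$$v_j\le v_i+8\log_2(j-i+1)\qquad(1\le i\le j).\tag{8}$$

Second, suppose that epoch $j$ records. We have $S_3\subset\{\hat\Psi_j\le3\lambda\}$ and $N\ge50d$. So (S2) and the bound on difference bodies give

$$\operatorname{vol}\{\Psi_j\le1\}\le\lambda^{-d}\,4^d\,(1-1/e)^N(3\lambda)^d\,2^{dv_j}\le2^{d(v_j-27)}.$$

In that case $v_{j+1}\le v_j+8-27$. In every case $v_{j+1}\le v_j+8$.

Third, Lemmas 3 and 4 give $\hat\Psi_j\le\sup\gamma+M_j=O(j)$ on $X_j$. The volume of $X_j$ is positive and independent of $j$, so

$$v_j\ge-\log_2j-O(1).\tag{9}$$

Now suppose that $L_j>L$. None of the epochs $j-L,\dots,j-1$ accepts. Let $c$ of them record, so that the other $L-c$ widen.

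If $c\le L/3$, then $\lambda_j\ge2^{L-2c}\ge2^{L/3}$. By Lemma 4, such $j$ have density at most $8\cdot2^{-L/3}$.

If $c>L/3$, then $v_j\le v_{j-L}+8L-27c\le v_{j-L}-L$. Call $[j-L,j]$ a *drop* whenever $v_j\le v_{j-L}-L$. Going from left to right in $[1,K]$, greedily select drops with disjoint interiors, and let $k$ be their number. Then $[1,K]$ contains at most $kL$ drops in all. Apply (8) to the gap before each selected drop, and use (9) and the concavity of the logarithm. For $k\ge1$ this gives

$$-\log_2K-O(1)\le-kL+8k\log_2(1+K/k).$$

If $k/K\to\delta>0$ along a subsequence, dividing by $k$ yields $L\le8\log_2(1+1/\delta)$. Hence $\delta\le1/(2^{L/8}-1)$, which gives the second term of $\pi_L$. ∎

*Proof of Theorem 2:* Suppose that $L_j=L$. Every point announced in epoch $j$ is the anchor or lies on a line of $S_3$. Its squared distance to the anchor is therefore at most $3\lambda_j(L+1)^8$. By (7), its squared error is at most

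$$W_{j,L}=6(L+1)^8Y_j+8Y_{j-L}+32J_{j-L,j}.$$

For fixed $L$, Lemma 4 gives

$$\langle W_{j,L}\rangle\le48(L+1)^8+64+8(L+2)^2\le49(L+1)^8 .$$

The epochs with $L_j=L$ have density at most $\pi_{L-1}$, where $\pi_0=1$. Apply Hölder's inequality for each $L\le L_0$, and bound the error in the remaining epochs by the diameter of $X$. We obtain

$$E_p^p\le7^p\sum_{L=1}^{L_0}(L+1)^{4p}\,\pi_{L-1}^{1-p/2}+(\operatorname{diam}X)^p\,\pi_{L_0}.$$

Let $L_0\to\infty$. The last term vanishes. The series converges because $p<2$ and $\pi_L$ decays exponentially. Restoring the unit of distance $H\sigma$ proves the theorem. ∎

Exact centroids are expensive, but they can be avoided at the cost of another factor $n$. Suppose that $X$ has a separation oracle, and take $\Psi_0$ ellipsoidal. Replace each sweep by $300n^2$ central-cut ellipsoid steps, started from $\{\hat\Psi_j\le3\lambda\}$. When the center lies outside $S_3$, use a separating cut and make no subgradient call. Stop if a zero subgradient is returned, and announce the anchor at any sample without a call.

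The final ellipsoid contains $S_3\cap\{G\le0\}$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$, so the volume estimate in Lemma 5 still holds. The rest of the proof is unchanged, and it gives $E_p\le c_p\sigma\lceil300n^2/Q\rceil$. In this version all records are ellipsoids, and the tests in Steps 2 and 3 are convex programs.

## V. THE MINIMAX ERROR

Let $X$ be the ball of radius $R/2$ centered at the origin. This is the natural scale, since Assumption 2 forces $X$ to lie within distance $R$ of the optimizer. An *instance* is a cost together with a fixed rule for choosing subgradients, satisfying Assumptions 1 and 2. Let $E_p^*$ be the infimum, over possibly randomized algorithms, of the supremum of $\mathbb E[E_p]$ over instances.

**Theorem 3:** Let $n,Q\ge1$, $\sigma\le R$ and $1\le p<2$. Denote the quantity (2) by $\Phi$. Then

$$c\,\Phi\le E_p^*\le c_p'\,\Phi,$$

where $c>0$ is absolute and $c'_p$ depends only on $p$. The lower bound holds for all $p\ge1$, even if the oracle also returns function values.

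*Proof:* The upper bound follows by using the better of Proposition 1 and Theorem 2. For the lower bound we hide one bit behind the max-type function of [10], with random signs as in [16].

*Construction.* Set

$$H=1+\Big\lfloor\min\Big\{\frac{n-1}{8Q},\Big(\frac{R^2}{Q\sigma^2}\Big)^{1/3}\Big\}\Big\rfloor,\qquad q=8(H-1)Q,\qquad r=\frac{H\sigma}{64}.$$

Then $q\le n-1$ and $r\le R/32$. Since $(H-1)H^2\le4(H-1)^3$, we also have $qr^2\le R^2/128$. Moreover, $H\sigma$ is at least an absolute constant times $\Phi$.

Let $y\in\mathbb R^q$ be the first $q$ coordinates of $x$, and let $\zeta$ be the last coordinate. Divide time into periods of $2H$ samples. Independently for each period, draw $\varepsilon\in\{\pm1\}^q$ and $b\in\{\pm1\}$ uniformly. With $w(t)=mr^2\sin^2(\pi t/(2Hh))$, define

$$f(x;t)=\frac m2\|x\|^2+\max\Big\{\Big\|\frac C4y-w(t)\varepsilon\Big\|_\infty+mr|\zeta|,\ \ w(t)-b\,mr\zeta\Big\}.\tag{10}$$

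The sup norm is taken to be zero when $q=0$.

*Admissibility.* Both $w$ and $w'$ vanish at the ends of each period, and $|w''|\le\rho$. So each $w(t)\varepsilon_i$ has a $\rho$-Lipschitz derivative across all periods.

Extend the second branch of each period to all times by setting its $w$ to zero outside that period. There the extension is dominated by the first branch, so $f$ does not change. The maximum in (10) is thus a supremum of functions that are affine in $x$, with offsets whose derivatives are $\rho$-Lipschitz in $t$. This proves Assumption 1.

The oracle will return the gradient of an active piece. Its norm is at most $C/2+C/4+mr\le C$.

*The optimizer depends on $b$.* Consider the point with $y=4w\varepsilon/C$, $\zeta=bw/(2mr)$ and all other coordinates zero. It satisfies $\|y\|^2\le w/(8m)$ and $\zeta^2\le w/(4m)$, so it lies in $X$. Both branches equal $w/2$ there, whence $f^*\le3w/4$.

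The second branch gives $f^*\ge w-b\,mr\zeta^*$, where $\zeta^*$ is the last coordinate of $x^*$. Therefore

$$b\,\zeta^*\ge\frac{w}{4mr}.\tag{11}$$

In each period, at least $H$ samples have $w\ge mr^2/2$. At these samples $b\zeta^*\ge r/8$.

*The oracle hides $b$.* When $w=0$, the cost does not depend on $(\varepsilon,b)$, and the oracle answers from the first branch.

When $w>0$, scan the coordinates of the query $y$ by decreasing $|y_i|$, breaking ties by index. Stop at the first $i$ with $\varepsilon_iy_i\le0$. The term of this coordinate in the sup norm is $C|y_i|/4+w$. It is at least as large as every later term, and it makes the first branch at least as large as the second. The oracle answers with the first maximizing coordinate in scan order. Both the value and the subgradient are then determined by the scanned signs.

We disclose all scanned signs to the algorithm. If the scan never stops, we disclose $b$ as well. Each previously undisclosed sign stops the scan with conditional probability at least $1/2$. A query therefore discloses at most two new signs in expectation.

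Before any announcement in a period, at most $(2H-2)Q=q/4$ queries of that period have been made with $w>0$. If $q>0$, Markov's inequality shows that all $q$ signs have been disclosed with probability at most $1/2$. If $q=0$, there has been no such query. In both cases $b$ is undisclosed with probability at least $1/2$, and it is then conditionally uniform.

*Conclusion.* With probability at least $1/4$, the last coordinate $\zeta_k$ of $x_k$ satisfies $b\zeta_k\le0$. By (11), the expected error averaged over a period is at least $\frac12\cdot\frac14\cdot\frac r8=H\sigma/4096$. The errors are bounded, so the reverse Fatou lemma gives the same bound for $\mathbb E[E_1]$. Some realization of the signs therefore attains it. Finally, $E_p\ge E_1$. ∎

By Theorem 3, an error of order $\sigma$ requires order $\min\{n,R^2/\sigma^2\}$ calls per sample, and that many suffice. For $p=2$, Proposition 1 and Theorem 1 match the lower bound up to the factor $\ln(2+R^2/\sigma^2)$. We do not know whether this factor can be removed. Beyond $p=2$ the optimizer itself is too irregular.

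**Proposition 2:** Let $p>2$ and $\sigma\le R/2$. Then $E_p^*\ge c\,\sigma^{2/p}R^{1-2/p}$ for an absolute constant $c>0$, whatever the value of $Q$.

*Proof:* Let $P$ be the largest multiple of $4$ with $P\sigma^2\le R^2$. Use periods of $P$ samples, each with an independent uniform bit $b$. Define

$$f(x;t)=\frac m2\|x\|^2+\max\{\beta|\zeta|,\ w(t)-b\beta\zeta\},\qquad w(t)=-\frac{mP^2\sigma^2}{40}\cos\frac{2\pi t}{Ph}.$$

Here $\beta=\sqrt{mw_1}$ with $w_1=w((P/4+1)h)$. We have $mP\sigma^2/10\le w_1\le mP\sigma^2/6$, so $\beta\le C/2$. Also $|w''|\le\rho$. Admissibility follows as before, extending each second branch with the constant $\min w$.

Up to sample $P/4$ of a period, $w\le0$ and the cost does not depend on $b$. At the next sample, the test point $\zeta=b\beta/(2m)$ gives $f^*\le3w_1/4$. As in (11), $b\zeta^*\ge w_1/(4\beta)\ge\sigma\sqrt P/13$.

So once in every $P$ samples, an error of this size occurs with probability at least $1/2$. Hence $E_p^*\ge\sigma P^{1/2-1/p}/26$, and $P\ge R^2/(2\sigma^2)$. ∎

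## VI. EXAMPLES

Assumption 1 is easy to check when $f=\sup_af_a$ is continuous and bounded and each $f_a$ is twice continuously differentiable. Suppose that, uniformly in $a$, $x$ and $t$,

$$\nabla_{xx}f_a\succeq2mI,\qquad\|\nabla_{tx}f_a\|\le C_0,\qquad\nabla_{tt}f_a\ge-C_1,$$

with $C_0,C_1>0$. Take $\rho=C_1+C_0^2/m$. The Hessian of $f_a-m\|x\|^2/2+\rho t^2/2$ in a direction $(v,s)$ is then at least $(\sqrt m\|v\|-C_0|s|/\sqrt m)^2\ge0$. Taking the supremum proves Assumption 1.

Below, data are called *smooth* if they and their derivatives up to order two are continuous and uniformly bounded. The function $\varphi$ is smooth and $2m$-strongly convex in $x$.

### A. Regularized and composite problems

The cost $\varphi(x;t)+\mu(t)\|x\|_1$, with smooth $\mu\ge0$, is the maximum of $\varphi(x;t)+\mu(t)\varepsilon^Tx$ over sign vectors $\varepsilon$. More generally, consider

$$f(x;t)=\varphi(x;t)+\psi\big(A(t)x-b(t)\big),$$

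with $A$ and $b$ smooth and $\psi$ convex and Lipschitz. Such a $\psi$ is a supremum of affine functions with bounded slopes, so the test above applies. This includes total variation, hinge and absolute-deviation losses, the nuclear norm, and the largest eigenvalue.

In each case, Theorem 2 gives time-averaged error $O(h)$ from one subgradient per sample. It needs no proximal map, no rank condition on $A(t)$, and no bound on the motion of a dual variable.

### B. Constrained problems

Consider minimizing $\varphi(x;t)$ over $x\in X$ subject to $c_a(x;t)\le0$ for all $a$ in a possibly infinite set. Let the $c_a$ be convex in $x$ and smooth, uniformly in $a$. Suppose that $|\varphi|\le B$, and that for each $t$ some point of $X$ has $\sup_ac_a\le-\delta<0$.

The multiplier of the single constraint $\sup_ac_a\le0$ is then at most $2B/\delta$. For any $\vartheta>2B/\delta$, the cost

$$f(x;t)=\varphi(x;t)+\vartheta\max\{0,\ \sup_ac_a(x;t)\}$$

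has the same minimizer as the constrained problem, and it passes the test above. Theorem 2 therefore tracks the constrained solution with time-averaged error $O(h)$, although the announced points need not be exactly feasible. Neither independence of the active constraints nor uniqueness of their multipliers is required.

## REFERENCES

[1] A. Simonetto and G. Leus, "On non-differentiable time-varying optimization," in *Proc. IEEE CAMSAP*, 2015.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, 2020.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

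[5] I. Subotić, A. Hauswirth, and F. Dörfler, "Quantitative sensitivity bounds for nonlinear programming and time-varying optimization," arXiv:2006.10693, 2020.

[6] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," in *Proc. ICML*, 2016.

[7] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

[8] D. Baby and Y.-X. Wang, "Second order path variationals in non-stationary online learning," in *Proc. AISTATS*, 2023.

[9] J. Ross and D. Witt Nyström, "Differentiability of the argmin function and a minimum principle for semiconcave subsolutions," arXiv:1808.04402, 2018.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, vol. 35, 2010.

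[12] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

[13] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[14] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[15] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, 1957.

[16] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
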